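# Beyond the Hardness Theorem: Testing Conditional Independence Under General Model Restrictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Causal discovery, fairness audits and the diagnosis of distribution shift all require testing whether two variables are independent given covariates. Shah and Peters showed that no valid test has power unless the null hypothesis is restricted. Many sufficient restrictions are known, but it has remained open which restrictions are necessary. We determine exactly which alternatives can be detected, for every separable class of conditional laws with an integrable envelope and an unknown covariate law. An alternative is undetectable if and only if it is generated by a hidden variable that the class can *interpolate* on random samples. The best exponential decay rate of a valid p-value is the Kullback–Leibler divergence to the undetectable set, and one test attains this rate at every alternative. When the two variables are modeled separately, a local form of double robustness is necessary and sufficient for detecting all dependence. Finally, we find the sharp limits of confidence bounds for functionals of the conditional law.

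## 1 Introduction

Many claims about a learning system are claims of conditional independence. Constraint-based causal discovery deletes an edge when two variables are independent given others (Spirtes et al., 2000). Equalized odds requires a prediction to be independent of a protected attribute given the outcome (Hardt et al., 2016). The covariate shift assumption (Shimodaira, 2000) says that the label is independent of the domain given the features. Yet when $Z$ is continuous, no test that is valid for the whole hypothesis $X\perp Y\mid Z$ has power above its level against any alternative (Shah and Peters, 2020).

Every useful test therefore relies on a model, and two kinds are common. *Model-X* tests assume that the law of $X$ given $Z$ is known. *Doubly robust* tests assume that two regressions can be estimated with a small product of errors. Neither theory decides whether some other model would suffice.

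For example, consider an analyst who asks whether a risk relationship differs between two hospitals. Here $X$ is the hospital, $Y$ is the outcome, and $Z$ records age and income. She knows only the direction in which each covariate affects $X$ and $Y$. Both regression classes have infinite fat-shattering dimension, so neither is learnable at a distribution-free rate. Can a valid test detect every difference between the hospitals? Section 4 shows that the answer depends on the signs.

We answer such questions for general models. Our first contribution is to identify the undetectable alternatives. They are exactly the laws produced by a hidden confounder whose effects the model can interpolate.

Second, we find the best rate at which evidence can accumulate against every other alternative, and we construct a single test that attains it. The rate is a divergence between laws of one observation.

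Third, we show that double robustness is necessary, region by region. All dependence is detectable if and only if the covariate space splits into two parts, with the model for $X$ having vanishing Rademacher complexity on one and the model for $Y$ on the other. In that case, our test achieves the exponent available to an oracle who knows both conditional marginals. Finally, the same argument gives sharp confidence bounds for the strength of dependence and for other functionals.

### 1.1 Background and Related Work

**Hardness of conditional inference:** Neykov et al. (2021) and Kim et al. (2022) extend the theorem of Shah and Peters (2020) to further sample spaces. Barber (2020) proves related limits for binary regression. Müller et al. (2025) show that a predictor class cannot be falsified if it interpolates samples much larger than the observed one. Our impossibility proof adapts the resampling argument of this literature. Our main task is the converse, which shows that interpolation is the only obstruction.

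**Restricted null hypotheses:** Valid tests exist under a known or accurately estimated conditional law (Candès et al., 2018; Berrett et al., 2020), smoothness (Neykov et al., 2021), equicontinuity (Boeken et al., 2026), and stochastic monotonicity (Hore et al., 2025). Under model-X, Grünwald, Henzi and Lardy (2024) show that the optimal growth rate of evidence is the conditional mutual information. We obtain that rate under a condition that is necessary even for consistency against all dependent alternatives.

**Double robustness:** Product remainders go back to Robins et al. (1994) and underlie the generalized covariance measure of Shah and Peters (2020). Structure-agnostic theory finds worst-case estimation rates given the accuracy of the nuisance learners (Balakrishnan et al., 2023; Gu et al., 2026). Our results concern each individual model and each individual alternative.

**General testability:** Classical criteria involve convex hulls of $n$-sample laws (Kraft, 1955) or topological separation (Dembo and Peres, 1994). The duality between optimal betting and information projection is developed by Grünwald, de Heide and Koolen (2024) and Larsson et al. (2025). Closest to our exponent result, Ram and Ramdas (2026) express the best growth rate against a general null as a limit of $n$-sample divergences. They reduce it to the divergence to the null under a semicontinuity condition. We use the same duality and blockwise betting, and we evaluate the limit for conditional models without that condition. In general, the answer is neither the divergence to the null nor the divergence to its weak closure.

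**Shattering:** Talagrand (1987) characterizes Glivenko–Cantelli classes through the shattering of random samples. Hu and Peale (2023) introduce mutual dimensions, which measure the sets shattered by two classes at once. Our criteria draw on both ideas. The compactness arguments use Young measures (Valadier, 1990) and the weak convergence method of Dupuis and Ellis (1997).

**Notation:** We write $Pu=\int u\,dP$, and $P^n$ is the $n$-fold product of $P$. For a law $\mu$ and a Markov kernel $h$, $\mu\otimes h$ is the law of $(Z,W)$ when $Z\sim\mu$ and $W\mid Z\sim h(Z)$. Relative entropy is $\mathrm{KL}$, and conditional mutual information under $Q$ is $I_Q(X;Y\mid Z)$. All sample spaces are Polish.

## 2 Problem Setting

We observe i.i.d. copies of $(Z,W)\in\mathcal Z\times\mathcal W$. A *model* is a nonempty class $\mathcal H$ of kernels from $\mathcal Z$ to $\mathcal W$. The covariate law is unknown, so the null hypothesis is

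$$\mathcal P=\{\mu\otimes h:\ \mu\text{ a law on }\mathcal Z,\ h\in\mathcal H\}.$$

For conditional independence, $W=(X,Y)$ and each $h(z)$ is a product measure. Among the results of Section 3, only Section 3.3 uses this structure.

A law $Q$ on $\mathcal Z\times\mathcal W$ is *detectable* if, for some $n$ and some Borel test $\varphi:(\mathcal Z\times\mathcal W)^n\to[0,1]$,

$$Q^n\varphi>\sup_{P\in\mathcal P}P^n\varphi .$$

A p-value $p_n$ is *valid* if $P^n(p_n\le\alpha)\le\alpha$ for all $P\in\mathcal P$ and $\alpha\in(0,1)$. We seek the detectable laws and, for each of them, the largest attainable limit of $-n^{-1}\log p_n$. We place no restriction on $Q$.

## 3 Identification and Testing of Detectable Alternatives

We make two regularity assumptions throughout. Neither limits how quickly a kernel may vary with $z$.

**Assumption 1 (Integrable envelope).** There is a finite measure $\Lambda$ on $\mathcal W$ with $h(z)\le\Lambda$ for all $h\in\mathcal H$ and $z\in\mathcal Z$.

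Let $\Theta$ be the set of probability measures $\theta\le\Lambda$. We identify these with their densities and use the weak topology of $L^2(\Lambda)$. Then $\Theta$ is compact and has a compatible metric $d$. The *trace* of the model at $z=(z_1,\dots,z_k)$ is the compact set

$$T(z)=\overline{\{(h(z_1),\dots,h(z_k)):h\in\mathcal H\}}\subseteq\Theta^k .$$

**Assumption 2 (Separability).** Some countable $\mathcal H_0\subseteq\mathcal H$ has the same traces as $\mathcal H$.

Assumption 1 is automatic for finite $\mathcal W$. It also covers uniformly bounded densities on a cube and Gaussian location families with bounded means. Assumption 2 ensures measurability. It holds for countable classes, for every class of continuous kernels, and for the class of all kernels with values in a given subset of $\Theta$.

**Definition (Interpolable law).** A law $R$ on $\mathcal Z\times\Theta$ is *interpolable* if, for every $k$, independent draws $(Z_i,\theta_i)\sim R$ satisfy

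$$(\theta_1,\dots,\theta_k)\in T(Z_1,\dots,Z_k)\quad\text{almost surely}.$$

Let $\mathcal I(\mu)$ be the set of interpolable laws with first marginal $\mu$. Let $Q_R$ be the law of $(Z,W)$ when $(Z,\theta)\sim R$ and $W\mid(Z,\theta)\sim\theta$.

The variable $\theta$ acts as a hidden confounder. It need not be a function of $Z$, but on any finite sample the model can fit it as though it were. The set $\mathcal I(\mu)$ is nonempty, since it contains the law of $(Z,h(Z))$ for each $h\in\mathcal H$.

To treat confidence bounds at the same time, fix a function $\psi:\mathcal Z\times\Theta\to[0,1]$ that is Borel in $z$ and continuous in $\theta$. Define

$$\Psi(\mu\otimes h)=\int\psi(z,h(z))\,d\mu(z).$$

For testing, take $\psi=0$.

**Proposition 1 (Interpolable confounding is undetectable).** *Let $R\in\mathcal I(\mu)$ and $\varepsilon>0$. For every $n$ and every test $\varphi$,*

$$Q_R^n\varphi\le\sup\big\{P^n\varphi:\ P=\mu'\otimes h,\ h\in\mathcal H,\ d\mu'/d\mu\text{ bounded},\ \Psi(P)\le R\psi+\varepsilon\big\}.$$

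Only bounded reweightings of $\mu$ appear on the right. Our impossibility results therefore persist if, for example, all covariate laws are required to have Lebesgue densities. The proof is in Appendix A.2.

### 3.1 Efficiency Theory for Conditional Null Hypotheses

Proposition 1 says that a valid test must treat every $Q_R$ as a null. For a law $Q$ with covariate law $\mu$, the natural candidate for the optimal exponent is therefore

$$D(Q)=\inf_{R\in\mathcal I(\mu)}\mathrm{KL}(Q\,\|\,Q_R).\tag{1}$$

To attain it, we bet on blocks of observations. A *score of length $k$* is a positive Borel function $s$ on $(\mathcal Z\times\mathcal W)^k$ that is bounded away from zero and infinity. For $\lambda\ge0$, its normalizer is

$$N_{s,\lambda}(z)=\sup_{h\in\mathcal H}\ e^{-\lambda\sum_{i=1}^k\psi(z_i,h(z_i))}\int s(z,w)\prod_{i=1}^k h(z_i)(dw_i).\tag{2}$$

In particular, $s/N_{s,0}$ has mean at most one under every null.

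Fix a countable algebra generating the Borel sets of $\mathcal Z\times\mathcal W$. A score is *simple* if it is rational and constant on each cell of the $k$-fold product of a finite partition from this algebra. There are countably many simple scores. Their best growth rate is

$$\Gamma_\lambda(Q)=\sup_{k\ge1}\ \sup_{s\text{ simple of length }k}\ \frac1k\,Q^k\log\frac{s}{N_{s,\lambda}} .$$

**Proposition 2 (Slow growth produces a confounder).** *For every $\lambda\ge0$ and every $Q$ with covariate law $\mu$, some $R\in\mathcal I(\mu)$ satisfies*

$$\mathrm{KL}(Q\,\|\,Q_R)+\lambda R\psi\le\Gamma_\lambda(Q).$$

This is the central step. Duality gives, for each $n$, a prior on the trace that fits data from $Q$ well. We draw $(\theta_1,\dots,\theta_n)$ from its posterior and take a limit of the empirical law of the pairs $(Z_i,\theta_i)$. The limit is interpolable, and an entropy inequality bounds its divergence from $Q$. Appendix A.3 gives the proof.

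### 3.2 An Optimal Test

Enumerate the simple scores as $s_1,s_2,\dots$, with lengths $k_1,k_2,\dots$. Cut the first $n$ observations into $\lfloor n/k_j\rfloor$ consecutive blocks of length $k_j$. Let $M_{j,n}$ be the product of $s_j/N_{s_j,0}$ over these blocks, and set

$$p_n=\min\Big\{1,\ \min_{j\le n}\frac{2^j}{M_{j,n}}\Big\}.\tag{3}$$

The construction uses the model $\mathcal H$ and requires no knowledge of $Q$.

**Theorem 1 (Detectability and the optimal exponent).** *Under Assumptions 1 and 2, the following hold.*

*(a) For every $P\in\mathcal P$ and $\alpha\in(0,1)$, the probability that $p_n\le\alpha$ for some $n$ is at most $\alpha$.*

*(b) Under every law $Q$, $-n^{-1}\log p_n\to D(Q)\in[0,\infty]$ almost surely.*

*(c) Under every law $Q$, any valid p-values $p_n'$ satisfy $\limsup_n(-n^{-1}\log p'_n)\le D(Q)$ almost surely.*

*(d) The infimum in (1) is attained. A law $Q$ is undetectable if and only if $Q=Q_R$ for some interpolable $R$.*

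Thus, if any valid test has any power above its level against $Q$, the test (3) has power tending to one and the best possible exponent. By part (a), it may also be monitored continuously.

### 3.3 Necessity of Double Robustness

Now let $W=(X,Y)$. Let $\mathcal F$ and $\mathcal G$ be models for $X\mid Z$ and $Y\mid Z$, each satisfying Assumptions 1 and 2. The conditional independence null is

$$\mathcal H=\{z\mapsto f(z)\times g(z):\ f\in\mathcal F,\ g\in\mathcal G\}.$$

We call $\mathcal F$ *$\mu$-Glivenko–Cantelli on* a Borel set $S$ if, for every Borel $A\subseteq\mathcal X$,

$$\mathbb E\sup_{f\in\mathcal F}\frac1n\sum_{i=1}^n\sigma_i\mathbf 1_S(Z_i)\,f(Z_i)(A)\longrightarrow0.\tag{4}$$

Here the $Z_i\sim\mu$ and the uniform signs $\sigma_i$ are all independent. By symmetrization, (4) is equivalent to the usual uniform law of large numbers.

**Theorem 2 (Local double robustness).** *For every covariate law $\mu$, the following are equivalent.*

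*(i) Every conditionally dependent $Q$ with covariate law $\mu$ is detectable.*

*(ii) There is a Borel set $S$ such that $\mathcal F$ is $\mu$-Glivenko–Cantelli on $S$ and $\mathcal G$ is $\mu$-Glivenko–Cantelli on $S^c$.*

*When these hold, $D(Q)\ge I_Q(X;Y\mid Z)$ for every $Q$ with covariate law $\mu$. Equality holds if the conditional marginals of $Q$ belong to $\mathcal F$ and $\mathcal G$.*

The reason is a product remainder. Under an interpolable law, $\theta=a\times b$ for random laws $a$ and $b$. Writing $\bar a$ and $\bar b$ for their conditional means given $Z$, we have

$$\mathbb E[a\times b\mid Z]-\bar a\times\bar b=\mathbb E\big[(a-\bar a)\times(b-\bar b)\mid Z\big].\tag{5}$$

Spurious dependence thus requires both factors to fluctuate at the same covariate values. The region $S$ may depend on $\mu$, and the test does not need to know it.

There is also a criterion that involves no covariate law. Say that $\mathcal F$ *shatters* $C\subseteq\mathcal Z$ if there are a Borel set $A$ and levels $t_0<t_1$ with the following property. For all disjoint finite $C_0,C_1\subseteq C$, some $f\in\mathcal F$ has $f(z)(A)<t_0$ on $C_0$ and $f(z)(A)>t_1$ on $C_1$.

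**Corollary 1 (Combinatorial criterion).** *There is a valid test consistent against every conditionally dependent law if and only if no uncountable Borel set is shattered by both $\mathcal F$ and $\mathcal G$.*

### 3.4 Sharp Confidence Bounds

We return to a general model $\mathcal H$. A lower confidence bound $L_n$ has level $\alpha$ if $P^n(L_n>\Psi(P))\le\alpha$ for all $P\in\mathcal P$. For $Q\in\mathcal P$, define

$$\ell(Q)=\inf\{R\psi:\ R\text{ interpolable},\ Q_R=Q\}.$$

**Theorem 3 (Sharp limit of confidence bounds).** *Fix $\alpha\in(0,1)$.*

*(a) Every level-$\alpha$ lower bound satisfies $Q^n(L_n>\ell(Q))\le\alpha$ for all $Q\in\mathcal P$ and all $n$.*

*(b) There are lower bounds $L_n$, valid at level $\alpha$ simultaneously over $n$, such that $\liminf_nL_n\ge\ell(Q)$ almost surely under every $Q\in\mathcal P$.*

Applying the theorem to $1-\psi$ gives the upper endpoint. The best limiting confidence interval is therefore the partial identification interval under interpolable confounding. For finite $\mathcal W$, this covers the Bayes error and, after rescaling, conditional entropy and conditional mutual information.

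## 4 Examples

### 4.1 Unrestricted Models

Suppose that $\mathcal F$ and $\mathcal G$ contain all kernels under their envelopes and that $\mu$ has no atoms. The $Z_i$ are then distinct, so every law of $(Z,a\times b)$ is interpolable. For finite alphabets, taking $(a,b)=(\delta_X,\delta_Y)$ shows that every $Q$ with covariate law $\mu$ is undetectable.

For bounded Euclidean variables, take $a$ and $b$ uniform on the grid cubes containing $X$ and $Y$. The resulting laws, over all grids and envelopes, are dense in total variation among laws with Lebesgue densities. This recovers the Shah–Peters theorem.

### 4.2 Sign Restrictions

Let $X$ and $Y$ be binary, and let $\mathcal F$ consist of the coordinatewise nondecreasing regression functions on $\mathbb R^m$. Rational step functions verify Assumption 2. No comparable pair of points is shattered.

Every set of positive Lebesgue measure contains a positive measure of comparable pairs, as one sees from the lower and upper orthants at a density point. By Lemmas 3 and 4 in Appendix A.5, $\mathcal F$ is $\mu$-Glivenko–Cantelli on $\mathbb R^m$ whenever $\mu$ has a density. For such $\mu$, our test has exponent at least $I_Q(X;Y\mid Z)$, in every dimension and with $\mathcal G$ unrestricted.

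Now consider the analyst from the introduction, with $m=2$ and arbitrary $\mu$. If $\mathcal G$ is also nondecreasing in both coordinates, then both classes shatter the line $z_1+z_2=0$. Some dependence is therefore undetectable. If instead $\mathcal G$ is nondecreasing in $z_1$ and nonincreasing in $z_2$, every pair of points is comparable in at least one of the two orders. Corollary 1 then shows that all dependence is detectable under every covariate law.

### 4.3 Gaussian Noise with Arbitrary Means

Let both models consist of all kernels $z\mapsto\mathcal N(m(z),1)$ with $|m|\le B$. Condition (ii) fails for every atomless $\mu$, but Theorem 1 still applies. Let $Z$ be atomless and, independently of $Z$, let $(X,Y)$ be standard bivariate normal with correlation $\rho\in(0,1)$. Then

$$D(Q)\ge\tfrac12\{-\rho-\log(1-\rho)\},$$

with equality in the limit $B\to\infty$.

For the inequality, let $L$ be the likelihood ratio of $\mathcal N(0,1-\rho)$ to $\mathcal N(0,1)$, evaluated at $(X-Y)/\sqrt2$. This ratio is symmetric and unimodal, so $Q_RL\le1$ for every interpolable $R$. Hence $\mathrm{KL}(Q\|Q_R)\ge Q\log L$, which is the stated value.

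For the limit, give $X$ and $Y$ a common hidden mean, drawn from $\mathcal N(0,\rho/2)$ conditioned on $[-B,B]$. The sum and difference of $X$ and $Y$ are independent under both laws. The divergence contributed by the sum tends to zero by dominated convergence.

For small $\rho$, the bound is about $\rho^2/4$, while the oracle exponent is about $\rho^2/2$. Half of the exponent survives although neither mean can be learned.

### 4.4 A Detectable Law in the Closure of the Null

Let $\mathcal Z=[0,1]$, and let $K\subset(0,1)$ be a compact set of positive measure containing no rational number. Let $\mathcal F$ consist of the rules $X=\mathbf 1_U(Z)$, where $U$ is a finite union of rational intervals with no two points at a distance in $K$. Let $\mathcal G$ be unrestricted on $\{0,1\}$. Under $Q$, let $Z$ be uniform and let $X=Y$ be an independent fair coin.

The event $\{X_1=X_2=1,\ |Z_1-Z_2|\in K\}$ is impossible under the null and has positive probability under $Q$. Proposition 1 therefore gives $D(Q)=\infty$.

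Nevertheless, $Q$ lies in the setwise closure of the null, and hence in its weak closure. Given a finite Borel partition of $[0,1]$, choose two distinct points in each cell of positive measure, with all differences rational. This is possible because $E+\mathbb Q$ has full measure whenever $E$ has positive measure. Split each cell's mass equally between its two points. Let $U$ consist of sufficiently small intervals around the first point of each pair, and set $X=Y=\mathbf 1_U(Z)$. This null agrees with $Q$ on the joint law of $X$, $Y$ and the cell containing $Z$.

## 5 Robustness Checks

Two features of the setting cannot simply be dropped.

**The envelope.** Enumerate the indicators $c_j$ of finite unions of rational intervals in $[0,1]$. Let the $j$th kernel in $\mathcal F$ set $X=(c_j(Z),j)$, and let $\mathcal G$ be unrestricted on $\{0,1\}$. Both classes shatter $[0,1]$. Under any conditionally dependent law, however, either the second coordinate of $X$ varies, or it equals a fixed $j$ and the first coordinate sometimes differs from $c_j(Z)$. Both events are impossible under the null. So all dependence is detectable, and necessity in Theorem 2 fails without Assumption 1.

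**The unknown covariate law.** Let $\mathcal F$ consist of the rules $X=\mathbf 1_U(Z)$, where $U$ is a finite union of rational intervals of total length at most $1/10$. With $\mathcal G$ unrestricted, the law $Q$ of Section 4.4 is undetectable. If $Z$ is known to be uniform, the sample mean of $X$ detects it. The reweightings in Proposition 1 are therefore needed.

## 6 Conclusion

For separable conditional models with an integrable envelope, interpolable confounding is the only obstruction to testing. It determines the detectable alternatives, the optimal exponent, and the limiting confidence interval. When $X$ and $Y$ are modeled separately, it shows that a local form of double robustness is required to detect all dependence.

Our validity and impossibility statements hold at every sample size, but the attainment results are asymptotic and pointwise in the data law. We also make no claim of computational efficiency, since (2) optimizes over the whole model. Efficient versions for particular classes remain to be developed.

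## Appendix A: Proofs

### A.1 Auxiliary Results

We use four standard facts.

**Entropy duality** (Dupuis and Ellis, 1997). For a probability measure $Q$ and a nonzero finite measure $M$, set $\mathrm{KL}(Q\|M)=Q\log(dQ/dM)$ if $Q\ll M$, and $+\infty$ otherwise. Then

$$\mathrm{KL}(Q\|M)=\sup_s\{Q\log s-Ms+1\},\tag{6}$$

where $s$ ranges over positive Borel functions bounded away from zero and infinity. If $M$ is a probability measure and $V$ is bounded, then $QV\le\mathrm{KL}(Q\|M)+\log Me^V$.

**Minimax theorem** (Fan, 1953). Let $K(\pi,s)$ be continuous and convex in $\pi$ on a compact convex set, and concave in $s$ on a convex set. Then $\min_\pi\sup_sK=\sup_s\min_\pi K$.

**Ville's inequality.** A nonnegative supermartingale starting at one ever reaches $c>1$ with probability at most $1/c$.

**Independent perfect sets** (Mycielski, 1967). If $E_k\subseteq[0,1]^k$ is Lebesgue null for every $k\ge1$, there is a nonempty perfect set such that, for every $k$, no $k$-tuple of its distinct points lies in $E_k$. By the measure isomorphism theorem (Kechris, 1995, Theorem 17.41), the same holds for any atomless Borel probability measure, with "uncountable Borel" in place of "perfect".

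Call a function on $\mathcal Z^k\times\Theta^k$ *regular* if it is bounded, Borel in $z$, and continuous in $\theta$. Such functions are jointly measurable. The function

$$\Delta_k(z,\theta)=\inf_{h\in\mathcal H_0}\max_{i\le k}d(h(z_i),\theta_i)$$

is regular and vanishes exactly when $\theta\in T(z)$. Thus $R$ is interpolable if and only if $R^k\Delta_k=0$ for all $k$.

**Lemma 1 (Continuity and compactness).**

*(a) For bounded Borel $\varphi$ on $(\mathcal Z\times\mathcal W)^k$, the function $\bar\varphi(z,\theta)=\int\varphi(z,w)\prod_i\theta_i(dw_i)$ is regular.*

*(b) For regular $u$ and $\varepsilon>0$, some bounded continuous $\tilde u$ satisfies $\int\sup_\theta|u-\tilde u|\,d\mu^k<\varepsilon$.*

*(c) The laws on $\mathcal Z^k\times\Theta^k$ with first marginal $\mu^k$ form a weakly compact set, on which $\pi\mapsto\pi u$ is continuous for each regular $u$. The set $\mathcal I(\mu)$ is weakly compact.*

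*Proof.* (a) Measurability in $z$ follows from Fubini's theorem. Fix $z$. Continuity in $\theta$ is immediate if $\varphi(z,\cdot)$ is a linear combination of indicators of rectangles. Such combinations are dense in $L^1(\Lambda^k)$. Since $\prod_i\theta_i\le\Lambda^k$, approximation in this norm gives approximation of the integral uniformly in $\theta$.

(b) The map $z\mapsto u(z,\cdot)$ takes values in the separable Banach space $C(\Theta^k)$. It is Borel, because its distance to any fixed element is a countable supremum of Borel functions. Being bounded, it is an $L^1(\mu^k)$ limit of simple functions. Approximate each indicator in such a simple function by a bounded continuous function.

(c) The set is closed and tight, hence compact. By (b), $\pi\mapsto\pi u$ is a uniform limit of continuous maps on it. Since $R\mapsto R^k$ is weakly continuous, the conditions $R^k\Delta_k=0$ define a closed subset of the laws with marginal $\mu$. ∎

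By (a), the supremum in (2) is a maximum over $T(z)$ and may be restricted to $\mathcal H_0$. In particular, $N_{s,\lambda}$ is Borel.

**Lemma 2 (Limits of interpolations).** *For infinitely many $n$, let $(Z_i,\theta_i)_{i\le n}$ be random variables whose joint law may depend on $n$. Suppose that $(Z_1,\dots,Z_n)\sim\mu^n$ and $(\theta_1,\dots,\theta_n)\in T(Z_1,\dots,Z_n)$ almost surely. Let $R_n$ be their empirical law. There are a subsequence and a random law $R$, almost surely in $\mathcal I(\mu)$, such that*

$$(R_nu_1,\dots,R_nu_m)\to(Ru_1,\dots,Ru_m)\quad\text{in distribution}$$

*for all regular $u_1,\dots,u_m$ on $\mathcal Z\times\Theta$.*

*Proof.* The mean measures $\mathbb ER_n$ have first marginal $\mu$, so they are tight. By Markov's inequality, the laws of $R_n$ are tight as well. Pass to a subsequence along which $R_n$ converges in distribution to some $R$. By the law of large numbers, $R$ has first marginal $\mu$ almost surely.

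For regular $u$ on $\mathcal Z^k\times\Theta^k$, let $U_n(u)$ be its average over $k$-tuples of distinct indices. With $\tilde u$ as in Lemma 1(b),

$$\mathbb E|U_n(u)-U_n(\tilde u)|\le\varepsilon,\qquad|R^ku-R^k\tilde u|\le\varepsilon\quad\text{almost surely}.$$

Moreover, $|U_n(\tilde u)-R_n^k\tilde u|\le k^2\|\tilde u\|_\infty/n$, and $R_n^k\tilde u\to R^k\tilde u$ in distribution by continuous mapping. Letting $\varepsilon\to0$ gives $U_n(u)\to R^ku$ in distribution. The same argument applies jointly to finitely many functions, and $k=1$ gives the stated convergence.

Finally, $U_n(\Delta_k)=0$ almost surely. Hence, almost surely, $R^k\Delta_k=0$ for every $k$. ∎

### A.2 Proof of Proposition 1

Let $\beta$ be the supremum in the proposition, with $\sup\emptyset=0$. For $\delta>0$, define

$$\varphi_\delta(z,\theta)=\inf_{\max_id(\theta_i',\theta_i)<\delta}\bar\varphi(z,\theta'),\qquad\psi^\delta(z,\theta)=\sup_{d(\theta',\theta)<\delta}\psi(z,\theta').$$

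These functions are measurable, because $\theta'$ may be restricted to a countable dense set. They converge boundedly to $\bar\varphi$ and $\psi$ as $\delta\to0$. Fix $\eta>0$ small enough that $R\psi^{3\eta}\le R\psi+\varepsilon/2$.

**A random null.** Draw $(Z_i,\theta_i)_{i\le m}$ independently from $R$. Since $R$ is interpolable and $\mathcal H_0$ is countable, there is a deterministic finite set $\mathcal H_1\subseteq\mathcal H_0$ such that, with probability at least $1-\eta$, some $h\in\mathcal H_1$ has $d(h(Z_i),\theta_i)<\eta$ for all $i$. Let $\hat h$ be the first such kernel.

Partition $\mathcal Z\times\Theta$ into finitely many Borel cells, on each of which $\theta$ and every $h(z)$ with $h\in\mathcal H_1$ vary by less than $\eta$. Let $C_i$ be the cell containing $(Z_i,\theta_i)$, and put

$$R'=\frac1m\sum_{i=1}^mR(\,\cdot\mid C_i).$$

If $c$ is the smallest positive mass of a cell, then $R'\le R/c$ almost surely. So the first marginal $\mu'$ of $R'$ has a bounded density with respect to $\mu$.

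When $\hat h$ exists, $d(\hat h(z),\theta)<3\eta$ holds $R'$-almost everywhere. The null $P=\mu'\otimes\hat h$ then satisfies

$$P^n\varphi\ge(R')^n\varphi_{3\eta},\qquad\Psi(P)\le R'\psi^{3\eta}.$$

**Averaging.** The variable $R'\psi^{3\eta}$ is an average of $m$ independent $[0,1]$-valued variables with mean $R\psi^{3\eta}$. By Chebyshev's inequality, it exceeds $R\psi+\varepsilon$ with probability at most $1/(m\varepsilon^2)$. Therefore

$$\mathbb E\,(R')^n\varphi_{3\eta}\le\beta+\eta+\frac1{m\varepsilon^2}.$$

Expand $(R')^n$ as an average over $n$-tuples of indices. Each tuple of distinct indices contributes a measure with expectation $R^n$. The other tuples have total weight at most $n^2/m$. Hence

$$R^n\varphi_{3\eta}\le\beta+\eta+\frac1{m\varepsilon^2}+\frac{n^2}m .$$

Let $m\to\infty$ and then $\eta\to0$. Since $R^n\bar\varphi=Q_R^n\varphi$, the claim follows. ∎

### A.3 Proof of Proposition 2

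Write $\Gamma=\Gamma_\lambda(Q)$. There is nothing to prove if $\Gamma=\infty$, so assume it is finite.

**Step 1: Simple scores suffice.** Let $s$ be a score of length $n$ with values in $[1/c,c]$, where $c$ is rational. It is a limit, in $L^1\big(Q^n+(\mu\times\Lambda)^n\big)$, of simple scores $s'$ with values in the same interval. Assumption 1 gives

$$|N_{s,\lambda}(z)-N_{s',\lambda}(z)|\le\int|s-s'|(z,w)\,\Lambda^n(dw),$$

and both normalizers are at least $e^{-\lambda n}/c$. Passing to the limit yields

$$Q^n\log(s/N_{s,\lambda})\le n\Gamma\quad\text{for every score }s\text{ of length }n.\tag{7}$$

**Step 2: A prior on the trace.** Put $\psi_n(z,\theta)=\sum_{i\le n}\psi(z_i,\theta_i)$. Let $\Pi_n$ be the set of laws $\pi$ on $\mathcal Z^n\times\Theta^n$ with first marginal $\mu^n$ and $\pi\Delta_n=0$. This set is nonempty and convex, and it is compact by Lemma 1. The function

$$K(\pi,s)=Q^n\log s-\pi\big(e^{-\lambda\psi_n}\bar s\big)+1$$

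is continuous and affine in $\pi$, and concave in $s$.

For each $z$, choose the first $h\in\mathcal H_0$ that comes within a given tolerance of the supremum in (2). This measurable choice shows that $\max_{\pi\in\Pi_n}\pi(e^{-\lambda\psi_n}\bar s)=\mu^nN_{s,\lambda}$. By $\log t\le t-1$ and (7),

$$\min_\pi K(\pi,s)=Q^n\log s-\mu^nN_{s,\lambda}+1\le n\Gamma .$$

The minimax theorem now gives $\pi_n\in\Pi_n$ with $\sup_sK(\pi_n,s)\le n\Gamma$.

**Step 3: The posterior.** Let $J_n$ be the joint law obtained by drawing $(z,\theta)\sim\pi_n$ and then drawing $w_i\sim\theta_i$ independently. Let $M$ be the $(z,w)$-marginal of the finite measure $e^{-\lambda\psi_n}J_n$. Step 2 and (6) give $\mathrm{KL}(Q^n\|M)\le n\Gamma$.

Define $J_n'$ by

$$\frac{dJ_n'}{dJ_n}=e^{-\lambda\psi_n(z,\theta)}\,\frac{dQ^n}{dM}(z,w).$$

Its $(z,w)$-marginal is $Q^n$, so it is a probability measure. Under it, $\theta\in T(z)$ almost surely. Writing $\mathbb E'$ for its expectation, we have

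$$\mathrm{KL}(J_n'\|J_n)+\lambda\,\mathbb E'\psi_n=\mathrm{KL}(Q^n\|M)\le n\Gamma.\tag{8}$$

Apply Lemma 2 under the laws $J_n'$ to obtain a subsequence and a random $R\in\mathcal I(\mu)$.

**Step 4: Reduction to one observation.** Enumerate the simple scores of length one as $v_1=1,v_2,v_3,\dots$, and set

$$V_j=\sum_{i=1}^n\big\{\log v_j(Z_i,W_i)-\bar v_j(Z_i,\theta_i)+1\big\}.$$

Under $J_n$, the conditional mean of $e^{V_j}$ given all the $(Z_i,\theta_i)$ is $\prod_it_ie^{1-t_i}$, where $t_i=\bar v_j(Z_i,\theta_i)$. This product is at most one. Therefore $J_n\exp(\max_{j\le m}V_j)\le m$. Entropy duality and (8) give

$$\mathbb E'\Big[\max_{j\le m}\frac{V_j}n+\lambda R_n\psi\Big]\le\Gamma+\frac{\log m}n .$$

Under $J_n'$, the average of $\log v_j(Z_i,W_i)$ converges in probability to $Q\log v_j$. Also $R\bar v_j=Q_Rv_j$. For fixed $m$, the bracketed variables are bounded uniformly in $n$, so Lemma 2 yields

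$$\mathbb E\Big[\max_{j\le m}\{Q\log v_j-Q_Rv_j+1\}+\lambda R\psi\Big]\le\Gamma .$$

The maximum is nonnegative because $v_1=1$. By (6) and approximation in $L^1(Q+Q_R)$, it increases to $\mathrm{KL}(Q\|Q_R)$ as $m\to\infty$. Monotone convergence gives

$$\mathbb E\big[\mathrm{KL}(Q\|Q_R)+\lambda R\psi\big]\le\Gamma.$$

Some realization of $R$ therefore has the required property. ∎

### A.4 Proof of Theorem 1

**Part (a).** Under a null, the block factors of $M_{j,n}$ are independent and have mean at most one. By Ville's inequality, $M_{j,n}$ ever reaches $2^j/\alpha$ with probability at most $\alpha2^{-j}$. Sum over $j$.

**Part (c).** We use the change of measure of Bahadur (1967) and Raghavachari (1970). Assume $D(Q)<\infty$, and take $R\in\mathcal I(\mu)$ with $c=\mathrm{KL}(Q\|Q_R)<\infty$. By Proposition 1, $p_n'$ is valid under $Q_R$. Hence, for $\varepsilon>0$,

$$Q^n\Big(p_n'\le e^{-n(c+2\varepsilon)},\ \frac{dQ^n}{dQ_R^n}\le e^{n(c+\varepsilon)}\Big)\le e^{-n\varepsilon}.$$

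By the strong law, the second inequality in this event eventually holds almost surely. By Borel–Cantelli, the first holds only finitely often. Let $\varepsilon\to0$, and let $c\to D(Q)$ along a sequence of choices of $R$.

**Part (b).** For each fixed $j$, the strong law gives

$$\frac1n\log M_{j,n}\to\frac1{k_j}Q^{k_j}\log\frac{s_j}{N_{s_j,0}}\quad\text{almost surely}.$$

Thus $\liminf_n(-n^{-1}\log p_n)\ge\Gamma_0(Q)$, and $\Gamma_0(Q)\ge D(Q)$ by Proposition 2. Parts (a) and (c) give the matching upper bound. In particular, $\Gamma_0(Q)=D(Q)$.

**Part (d).** The law supplied by Proposition 2 with $\lambda=0$ now attains (1). If $D(Q)=0$, then $Q=Q_R$ for this law. Every law of this form is undetectable by Proposition 1. If $D(Q)>0$, parts (a) and (b) show that $Q$ is detectable. ∎

### A.5 Proofs of Theorem 2 and Corollary 1

Let $R$ be an $\mathcal F$-interpolable law of $(Z,a)$ with marginal $\mu$. Write $U(R)$ for the set of $z$ at which the conditional law of $a$ is not a point mass. Equivalently, $U(R)$ is the union of the sets $\{z:\operatorname{Var}(a(A)\mid Z=z)>0\}$, with $A$ ranging over a countable generating algebra. It is therefore Borel.

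**Lemma 3 (Rademacher complexity and confounding).** *The class $\mathcal F$ is $\mu$-Glivenko–Cantelli on $S$ if and only if $\mu(S\cap U(R))=0$ for every $\mathcal F$-interpolable $R$ with marginal $\mu$.*

*Proof.* Given $R$ and $A$, adjoin a sign $\sigma$ with

$$\mathbb E[\sigma\mid Z,a]=a(A)-\bar a(A).$$

Then $\mathbb E[\sigma\mid Z]=0$, so $\sigma$ is uniform and independent of $Z$. Take $n$ independent copies. By interpolability, the left side of (4) is at least

$$\mathbb E[\sigma\mathbf 1_S(Z)a(A)]=\mathbb E\big[\mathbf 1_S(Z)\operatorname{Var}(a(A)\mid Z)\big].$$

Thus (4) implies $\mu(S\cap U(R))=0$.

Conversely, suppose that (4) fails. Its left side is nonnegative, so for some $A$ and $c>0$ it is at least $c$ for infinitely many $n$. Regard $(Z,\sigma)$ as the covariate. From the countable subclass, choose the first $f$ that comes within $1/n$ of the supremum, and put $a_i=f(Z_i)$.

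Lemma 2 gives a random interpolable law of $(Z,\sigma,a)$ under which the mean of $\sigma\mathbf 1_S(Z)a(A)$ has expectation at least $c$. Fix a realization for which this mean is positive. Its $(Z,a)$-marginal $R$ is $\mathcal F$-interpolable. Since $\sigma$ is centered and independent of $Z$, the variable $a$ cannot be a function of $Z$ on $\{Z\in S\}$. Hence $\mu(S\cap U(R))>0$. ∎

**Proof of Theorem 2.** The map $(a,b)\mapsto a\times b$ is injective, and it is continuous by the argument for Lemma 1(a). By compactness, each trace of $\mathcal H$ is the image of the product of the traces of $\mathcal F$ and $\mathcal G$. Consequently, $\mathcal H$ satisfies Assumptions 1 and 2. Its interpolable laws are exactly the laws of $(Z,a\times b)$ for which $(Z,a)$ is $\mathcal F$-interpolable and $(Z,b)$ is $\mathcal G$-interpolable.

*Sufficiency.* Assume (ii), and let $R\in\mathcal I(\mu)$. By Lemma 3, almost surely $a=\bar a$ on $\{Z\in S\}$ and $b=\bar b$ on $\{Z\notin S\}$. By (5), $Q_R$ has kernel $\bar a\times\bar b$. If $q_X$ and $q_Y$ are the conditional marginals of $Q$, the chain rule gives

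$$\mathrm{KL}(Q\|Q_R)=I_Q(X;Y\mid Z)+\int\big\{\mathrm{KL}(q_X\|\bar a)+\mathrm{KL}(q_Y\|\bar b)\big\}\,d\mu .$$

So $D(Q)\ge I_Q(X;Y\mid Z)$, and Theorem 1 gives (i). If $q_X\in\mathcal F$ and $q_Y\in\mathcal G$, the choice $a=q_X(Z)$, $b=q_Y(Z)$ gives equality.

*Necessity.* Among countable unions of the sets $U(R)$ for $\mathcal F$, choose one of maximal $\mu$-measure and call it $U_{\mathcal F}$. Every such $U(R)$ is contained in $U_{\mathcal F}$ up to a null set. Define $U_{\mathcal G}$ in the same way. If $\mu(U_{\mathcal F}\cap U_{\mathcal G})=0$, then Lemma 3 gives (ii) with $S=U_{\mathcal F}^c$.

Otherwise, there are interpolable laws of $(Z,a)$ and $(Z,b)$, and Borel sets $A$ and $B$, such that

$$\kappa(Z)=\operatorname{Var}(a(A)\mid Z)\,\operatorname{Var}(b(B)\mid Z)$$

is positive with positive probability. We join these laws by a Farlie–Gumbel–Morgenstern type coupling. Given $Z$, let $(a,b)$ have density

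$$1+\big(a(A)-\bar a(A)\big)\big(b(B)-\bar b(B)\big)$$

with respect to the product of their conditional laws. This density is nonnegative and preserves both marginals, so the resulting law $R$ is interpolable. By (5),

$$\operatorname{Cov}_{Q_R}\big(\mathbf 1_A(X),\mathbf 1_B(Y)\mid Z\big)=\kappa(Z).$$

Thus $Q_R$ is conditionally dependent. It is undetectable by Proposition 1, so (i) fails. ∎

**Lemma 4 (Confounding implies shattering).** *Let $R$ be $\mathcal F$-interpolable with marginal $\mu$, and let $U\subseteq U(R)$ be Borel with $\mu(U)>0$. There is a Borel set $C\subseteq U$ with $\mu(C)>0$ such that, for every $k$, $\mu^k$-almost every tuple in $C^k$ has distinct entries and is shattered by $\mathcal F$. The same $A,t_0,t_1$ work for all these tuples.*

*Proof.* At each $z\in U$, there are a set $A$ in the countable algebra and rationals $t_0<t_1$ such that both $\{a(A)<t_0\}$ and $\{a(A)>t_1\}$ have positive conditional probability. By countability, one choice works on a set $C$ of positive measure.

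For $\mu^k$-almost every $z\in C^k$, independent conditional draws $(a_1,\dots,a_k)$ lie in the trace at $z$ almost surely. Each of the $2^k$ patterns of inequalities has positive probability, so each is realized in the trace. The inequalities are strict, so each pattern is also realized by a member of $\mathcal F$. Realizing all patterns forces the entries of $z$ to be distinct. ∎

**Proof of Corollary 1.** By Theorem 1, the required test exists exactly when every conditionally dependent law is detectable.

Suppose that both classes shatter an uncountable Borel set, with levels $t_0<t_1$ and $t_0'<t_1'$. Let $\mu$ be an atomless law on that set. For any $S$, matching the pattern to the signs shows that the quantity in (4) is at least $\mu(S)(t_1-t_0)/2$. The corresponding quantity for $\mathcal G$ on $S^c$ is at least $\mu(S^c)(t_1'-t_0')/2$. These cannot both vanish, so Theorem 2 gives an undetectable dependent law.

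Conversely, let $Q$ be dependent and undetectable. By Theorem 1, $Q=Q_R$ for an interpolable $R$. By (5), both $a$ and $b$ are conditionally nondegenerate on a set of positive measure. Apply Lemma 4 to $\mathcal F$ on this set, and then to $\mathcal G$ on the resulting subset. We obtain a set $C$ of positive measure almost all of whose tuples have distinct entries and are shattered by both classes, with fixed sets and levels.

The case $k=2$ shows that $\mu(\cdot\mid C)$ is atomless. Apply Mycielski's theorem to the exceptional sets of tuples. This gives an uncountable Borel set shattered by both classes. ∎

### A.6 Proof of Theorem 3

**Part (a).** Let $R$ be interpolable with $Q_R=Q$, and let $\varphi=\mathbf 1\{L_n>R\psi+\varepsilon\}$. Every $P\in\mathcal P$ with $\Psi(P)\le R\psi+\varepsilon$ has $P^n\varphi\le\alpha$. Proposition 1 gives $Q^n\varphi\le\alpha$. Let $R\psi+\varepsilon$ decrease to $\ell(Q)$.

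**Part (b).** Enumerate the pairs $(s_j,\lambda_j)$ with $s_j$ simple and $\lambda_j\in\{1,1/2,1/3,\dots\}$. Let $M_{j,n}$ now be the product of $s_j/N_{s_j,\lambda_j}$ over complete blocks. Define

$$L_n=\max_{j\le n}\frac{\log M_{j,n}-\log(2^{j+1}/\alpha)}{n\lambda_j}-r_n,\qquad r_n=\sqrt{\frac{\log(2n(n+1)/\alpha)}{2n}} .$$

*Validity.* Let $P=\mu\otimes h\in\mathcal P$ and $\xi_i=\psi(Z_i,h(Z_i))$. By (2), each block factor, multiplied by $\exp(-\lambda_j\sum_{i\in\text{block}}\xi_i)$, has mean at most one. Since $\xi_i\ge0$, Ville's inequality and a union bound show that, with probability at least $1-\alpha/2$,

$$\log M_{j,n}-\log(2^{j+1}/\alpha)\le\lambda_j\sum_{i\le n}\xi_i\quad\text{for all }j,n.$$

By Hoeffding's inequality, with probability at least $1-\alpha/2$ we also have $n^{-1}\sum_{i\le n}\xi_i\le\Psi(P)+r_n$ for all $n$. On both events, $L_n\le\Psi(P)$ for all $n$.

*Sharpness.* Let $Q\in\mathcal P$ have covariate law $\mu$, and put $c=\sup_{m\ge1}m\,\Gamma_{1/m}(Q)$. The strong law gives $\liminf_nL_n\ge c$ almost surely. It remains to show that $c\ge\ell(Q)$, and we may assume $c<\infty$.

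By Proposition 2, there are $R_m\in\mathcal I(\mu)$ with

$$m\,\mathrm{KL}(Q\|Q_{R_m})+R_m\psi\le c .$$

By Lemma 1(c), a subsequence converges to some $R\in\mathcal I(\mu)$ with $R\psi\le c$. Along this subsequence, $Q_{R_m}\varphi\to Q_R\varphi$ for every bounded Borel $\varphi$. Pinsker's inequality gives $Q_{R_m}\to Q$ in total variation. Hence $Q_R=Q$, and $\ell(Q)\le R\psi\le c$. ∎
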